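\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\title{The limits of a Bernstein-type inequality for quadratic forms\\
beyond Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bechar's inequality bounds the deviations of $z^TAz+b^Tz$ for a standard
Gaussian vector $z$. We ask how far it extends to independent non-Gaussian
coordinates of mean zero and variance one. If it holds unchanged in every
dimension for i.i.d.\ coordinates, then their first five moments are Gaussian;
the sixth need not be. In particular it is false for random signs. For symmetric
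strictly sub-Gaussian coordinates it becomes true once its scale parameter $s^+$
is raised to $s^++(1-1/\sqrt3)\,s^-$, where $s^\pm$ are the operator norms of
the positive and negative parts of the symmetric matrix $A$. The constant
$1-1/\sqrt3$ is optimal for this class. Without symmetry of the coordinates we
obtain the scale $s^++s^-$.
\end{abstract}

\section*{A Bernstein-type inequality beyond Gaussian variables}

The quadratic loss of a linear estimator is a polynomial of degree two in the
noise, whose linear part comes from the bias. Penalties for model selection are
read off the constants in deviation bounds for such polynomials, so it matters
which noise laws allow which constants. For Gaussian noise, Laurent and Massart
\cite{LM} treated positive forms, and Bechar \cite{Be} treated arbitrary forms
with a linear term (see \cite{RD} for a related bound). For independent
sub-Gaussian noise, the Hanson--Wright inequality \cite{HW,RV} gives bounds of a
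similar shape with larger constants. Hsu, Kakade and Zhang \cite{HKZ} recovered
the Gaussian constants for the upper tail of positive forms. Recently Sk\'orski
\cite{Sk} recovered them for all homogeneous forms in independent strictly
sub-Gaussian variables, with the operator norm as the scale. One might therefore
expect Bechar's inequality to hold for these variables too.

We show in this note that the linear term prevents this. We find the smallest
correction for symmetric laws, and we characterize the laws that need no
correction.

Throughout, $z=(z_1,\dots,z_p)$ has independent coordinates of mean $0$ and
variance $1$, $\xi$ is one variable with this mean and variance, and $G$ is
standard Gaussian. We call $\xi$ \emph{strictly sub-Gaussian} if
$\E e^{t\xi}\le e^{t^2/2}$ for all real $t$. Expansion at $t=0$ then gives
$\E\xi^3=0$ and $\E\xi^4\le3$. Let $T=z^TAz+b^Tz$, where we may take $A$
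symmetric. Write $\|A\|$ for the Frobenius norm and
$s^\pm=\max\{\lambda_{\max}(\pm A),0\}$. We study the inequality
\begin{equation}\label{B}
\Prob\Big[T>\tr A+2\sqrt{\|A\|^2+\tfrac12\|b\|^2}\,\sqrt x+2sx\Big]\le e^{-x},
\qquad x>0,
\end{equation}
in which the \emph{scale} $s\ge0$ is a function of $A$. Lower tails follow by
considering $-T$. Bechar proved \eqref{B} for Gaussian $z$ with $s=s^+$.
Sk\'orski proved it for strictly sub-Gaussian coordinates with $b=0$ and
$s=\|A\|_{\op}$.

A small example shows the obstruction. Take uniform random signs,
$A=\frac1p\one\one^T-I$ and $b=2\cdot\one$, where $\one=(1,\dots,1)^T$. Then
$s^+=0$ and $\|A\|^2+\frac12\|b\|^2=3p-1$, while $T-\tr A=3p-1$ at $z=\one$. So
\eqref{B} with $s=s^+$ would give $2^{-p}\le e^{-(3p-1)/4}$, which is false for
$p\ge5$. For a Gaussian sample, a shift of the empirical mean and a fall of the
empirical variance are independent events. For signs, the first forces the
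second.

We say that \eqref{B} \emph{holds for $\xi$} if it holds for all $p,A,b,x$ when
the $z_k$ are copies of $\xi$. We say that it \emph{fails exponentially for
$\xi$} if, for some $\varepsilon>0$, the product of its left side and
$e^{(1-\varepsilon)x}$ is unbounded over $p,A,b,x$. No constant factor on the
right side can repair such a failure. Put
\[
c_*=1-1/\sqrt3=0.4226\ldots
\]

\begin{theorem}\label{lower}
Let $\xi$ be strictly sub-Gaussian and let $0\le c<\frac12(3-\E\xi^4)\,c_*$. Then
\eqref{B} fails exponentially for $\xi$ with $s=(1+c)\|A\|_{\op}$, and hence
with $s=s^++cs^-$. For random signs this applies to every $c\in[0,c_*)$.
\end{theorem}

The case $c=0$ shows that the inequality of \cite{Sk} does not accept Bechar's
linear term. To state the matching upper bound, let $D(A)$ be the diagonal matrix
with entries $\max\{-A_{kk},0\}$. For $0\le c\le1$ put
\[
s_c=\max\{\lambda_{\max}(A+cD(A)),0\},\qquad\text{so that}\qquad
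s^+=s_0\le s_c\le s^++cs^-\le(1+c)\|A\|_{\op}.
\]

\begin{theorem}\label{upper}
Let $z_1,\dots,z_p$ be independent and strictly sub-Gaussian, possibly with
different laws. Then \eqref{B} holds
\begin{enumerate}
\item[(i)] with $s=s_{c_*}$, if every $z_k$ is symmetric;
\item[(ii)] with $s=s_1$ in all cases;
\item[(iii)] with $s=s^+$, if $b=0$.
\end{enumerate}
\end{theorem}

Thus the scale $s^++cs^-$, with $c\ge0$, is valid for all symmetric strictly
sub-Gaussian laws exactly when $c\ge c_*$. The best multiple of $\|A\|_{\op}$
for this class is $2-1/\sqrt3$. Without symmetry our results place the best $c$
in $[c_*,1]$, and we do not determine it. Part (iii) strengthens the theorem of
\cite{Sk} from $\|A\|_{\op}$ to $s^+$, and shows that the correction is due to
the linear term alone.

Behind these results is an exact reduction to one variable. For $t\in\mathbb R$
and $\alpha\ge0$ put
\[
L(t,\alpha)=\log\E\exp\Big[t\xi-\frac\alpha2(\xi^2-1)\Big],
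\]
a convex function of $(t,\alpha)$, and consider the condition
\begin{equation}\tag{$H_c$}
L(t,\alpha)\le\frac{\alpha^2}4+\frac{t^2}{2(1+(1-c)\alpha)}
\qquad\text{for all }t\in\mathbb R,\ \alpha\ge0 .
\end{equation}
Its case $\alpha=0$ is strict sub-Gaussianity.

\begin{theorem}\label{crit}
Let $0\le c\le1$. If every $z_k$ satisfies $(H_c)$, then \eqref{B} holds with
$s=s_c$. If $\xi$ does not satisfy $(H_c)$, then \eqref{B} fails exponentially
for $\xi$ with $s=s_c$.
\end{theorem}

So Bechar's inequality holds unchanged for $\xi$ if and only if $\xi$ satisfies
$(H_0)$. The next statement shows how restrictive this is, and what can be gained
by enlarging the Frobenius term instead of the scale.

\begin{theorem}\label{moments}
Take $s=s^+$ in \eqref{B}.
\begin{enumerate}
\item[(i)] If \eqref{B} holds for $\xi$, then $\E\xi^3=\E\xi^5=0$, $\E\xi^4=3$
and $17-\sqrt{10}\le\E\xi^6\le15$.
\item[(ii)] It holds for some symmetric $\xi$ with $\E\xi^6<15$.
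\item[(iii)] For every $n$ there is a symmetric strictly sub-Gaussian $\xi$,
whose first $n$ moments are Gaussian, for which \eqref{B} fails exponentially
even if $\|A\|^2$ is replaced by $C\|A\|^2$, whatever the constant $C>0$.
\item[(iv)] For random signs, \eqref{B} holds with $C\|A\|^2$ in place of
$\|A\|^2$ if and only if $C\ge3$.
\end{enumerate}
\end{theorem}

Part (i) excludes the uniform law. It also excludes the law on
$\{0,\pm\sqrt3\}$ that has five Gaussian moments, since its sixth moment is $9$.

Parts (i) and (ii) of Theorem \ref{upper} follow at once from Theorem \ref{crit}
and the following lemma.

\begin{lemma}\label{one}
Every strictly sub-Gaussian $\xi$ satisfies $(H_1)$. If it is also symmetric, it
satisfies $(H_{c_*})$.
\end{lemma}

The remaining proofs are in the appendices, and they borrow three ideas. Gaussian
linearization of positive squares is used as in \cite{HKZ}. Treating the negative
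diagonal entries through a bound on $L$ that is quadratic in $t$ comes from
\cite{Sk}. We prove different bounds on $L$, and we eliminate those coordinates by
Schur complements instead of replacing them by Gaussians. The laws used in
Theorem \ref{moments}(ii) and (iii) belong to the periodic class of Bobkov,
Chistyakov and G\"otze \cite{BCG}.

\appendix
\section{Proof of Theorem \ref{lower}}

All our lower bounds come from one family of matrices.

\begin{lemma}\label{family}
Let $\alpha\ge0$, $0\le r\le2$, $0\le\sigma<1$, $C>0$, and
$A_p=\frac\alpha2\big(\frac rp\one\one^T-I\big)$. Suppose that
$2s(A_p)\le\sigma$ for all $p$, and that \eqref{B}, with $C\|A\|^2$ in place of
$\|A\|^2$, does not fail exponentially for $\xi$. Then for all $t$,
\[
L(t,\alpha)\le\frac{C\alpha^2}{4(1-\sigma)}+\frac{t^2}{2(1-\sigma+r\alpha)} .
\]
\end{lemma}

\begin{proof}
Put $m=t/(1-\sigma+r\alpha)$. Take $A=A_p$, $b=(1-\sigma)m\one$ and
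$W=T-\tr A$. The average $\bar z$ of the coordinates satisfies
$\bar z^2\ge2m\bar z-m^2$, so
\begin{align*}
W&=-\frac\alpha2\sum_k(z_k^2-1)+\frac{r\alpha}2(p\bar z^2-1)+(1-\sigma)mp\bar z\\
&\ge\sum_k\Big[tz_k-\frac\alpha2(z_k^2-1)\Big]-\frac{r\alpha}2(pm^2+1).
\end{align*}
Hence $\liminf_p p^{-1}\log\E e^W\ge L(t,\alpha)-r\alpha m^2/2$.

Every eigenvalue of $A_p$ equals $-\alpha/2$ or $(r-1)\alpha/2$. Therefore
\[
C\|A\|^2+\tfrac12\|b\|^2\le pV,\qquad V=C\alpha^2/4+(1-\sigma)^2m^2/2 .
\]
Fix $0<\varepsilon<(1-\sigma)/2$. We have
$2\sqrt{pVx}+\sigma x\le pV/(1-\sigma-2\varepsilon)+(1-2\varepsilon)x$. By
assumption there is then a constant $K$, independent of $p$, such that
\[
\Prob\Big[W-\frac{pV}{1-\sigma-2\varepsilon}>(1-2\varepsilon)x\Big]
\le Ke^{-(1-\varepsilon)x},\qquad x>0 .
\]
Integrating this tail gives $\log\E e^W\le pV/(1-\sigma-2\varepsilon)+O(1)$. Let
$p\to\infty$ and then $\varepsilon\to0$. We get
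$L(t,\alpha)\le V/(1-\sigma)+r\alpha m^2/2$, which is the claim.
\end{proof}

We also need an expansion of $L$ at the origin. For $\xi=G$ the function $L$ is
\begin{equation}\label{LG}
L_G(t,\alpha)=\frac\alpha2-\frac12\log(1+\alpha)+\frac{t^2}{2(1+\alpha)}
=\frac{\alpha^2}4+\frac{t^2}{2(1+\alpha)}-\int_0^\alpha\frac{v^2\,dv}{2(1+v)} .
\end{equation}
Fix $\rho>0$ and let $f(y)=e^{y-\rho y^2/2}$. All derivatives of $f$ are bounded,
and $L(t,\rho t^2)=\rho t^2/2+\log\E f(t\xi)$. If $\xi$ is strictly sub-Gaussian
and its first $n-1$ moments are Gaussian, Taylor's formula gives, as
$t\downarrow0$,
\begin{equation}\label{taylor}
L(t,\rho t^2)=L_G(t,\rho t^2)+\frac{\E\xi^n-\E G^n}{n!}f^{(n)}(0)\,t^n+O(t^{n+1}).
\end{equation}
Here $f^{(4)}(0)=1-6\rho+3\rho^2$ and $f^{(6)}(0)=1-15\rho+45\rho^2-15\rho^3$.

Now suppose that \eqref{B} does not fail exponentially with
$s=(1+c)\|A\|_{\op}$. For small $\alpha$, Lemma \ref{family} applies with $r=2$,
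$C=1$ and $\sigma=(1+c)\alpha$, and gives
\[
L(t,\alpha)\le\frac{\alpha^2}{4(1-(1+c)\alpha)}+\frac{t^2}{2(1+(1-c)\alpha)} .
\]
At $\alpha=\rho t^2$ the right side is $L_G(t,\alpha)+c\rho t^4/2+O(t^6)$. By
\eqref{taylor} with $n=4$,
\[
c\ge(3-\E\xi^4)\,\frac{6\rho-1-3\rho^2}{12\rho}.
\]
For $\rho=1/\sqrt3$ the last fraction equals $c_*/2$. This contradicts the
assumption on $c$. \qed

\section{Proofs of Theorem \ref{crit} and Theorem \ref{upper}(iii)}

\paragraph{Necessity of $(H_c)$.}
Take $r=1-c$ in Lemma \ref{family}. Since $D(A_p)\preceq\frac\alpha2I$,
\[
A_p+cD(A_p)\preceq\frac{r\alpha}2\Big(\frac1p\one\one^T-I\Big)\preceq0 .
\]
So $s_c(A_p)=0$, and we may take $\sigma=0$ and $C=1$. The conclusion of the
lemma is then $(H_c)$.

\paragraph{Sufficiency of $(H_c)$.}
For a symmetric matrix $M$ and a vector $h$, put
\[
F(M,h)=\log\E\exp\big[\tfrac12(z^TMz-\tr M)+h^Tz\big].
\]
Fix $0\le\sigma<1$. We prove by induction on $p\ge0$ that
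$M+cD(M)\preceq\sigma I$ implies
\begin{equation}\label{ind}
F(M,h)\le\frac{\|M\|^2}{4(1-\sigma)}+\frac12h^T\big(I-M-cD(M)\big)^{-1}h .
\end{equation}
The case $p=0$ is trivial.

Suppose first that no diagonal entry of $M$ is negative. For $a\ge0$, a strictly
sub-Gaussian $\xi$ and an independent $G$,
\[
\E e^{a\xi^2/2+t\xi}=\E e^{(t+\sqrt a\,G)\xi}\le\E e^{(t+\sqrt a\,G)^2/2},
\]
with equality if $\xi$ is Gaussian. So $F$ does not decrease when we replace the
coordinates one at a time by Gaussians. If $\lambda_k\le\sigma$ are the
eigenvalues of $M$, this gives
\[
F(M,h)\le\sum_k\frac{-\log(1-\lambda_k)-\lambda_k}2+\frac12h^T(I-M)^{-1}h .
\]
The $k$th summand is
$\int_0^{\lambda_k}\frac{v\,dv}{2(1-v)}\le\frac{\lambda_k^2}{4(1-\sigma)}$, and
\eqref{ind} follows.

Otherwise, reorder the coordinates so that
\[
M=\begin{pmatrix}M'&w\\w^T&-\alpha\end{pmatrix},\qquad
h=\begin{pmatrix}h'\\h_p\end{pmatrix},\qquad
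z=\begin{pmatrix}z'\\z_p\end{pmatrix},\qquad\alpha>0 .
\]
Put $q=1/(1+(1-c)\alpha)\le1$, $N=M'+qww^T$ and $g=h'+qh_pw$. Integrate over $z_p$
and apply $(H_c)$ at $t=h_p+w^Tz'$. We obtain
\begin{equation}\label{step}
F(M,h)\le\frac{\alpha^2}{4(1-\sigma)}+\frac q2\|w\|^2+\frac q2h_p^2+F(N,g).
\end{equation}
The last diagonal entry of $\sigma I-M-cD(M)\succeq0$ is
$\sigma+(1-c)\alpha\le1/q$. Raising it to $1/q$ and taking the Schur complement
gives $N+cD(M')\preceq\sigma I$. Moreover $D(N)\preceq D(M')$. So the induction
hypothesis applies to $N$ and implies
\[
F(N,g)\le\frac{\|N\|^2}{4(1-\sigma)}+\frac12g^T\big(I-N-cD(M')\big)^{-1}g .
\]
The last diagonal entry of $I-M-cD(M)$ is exactly $1/q$, so block inversion gives
\[
qh_p^2+g^T\big(I-N-cD(M')\big)^{-1}g=h^T\big(I-M-cD(M)\big)^{-1}h .
\]
Finally, $N\preceq\sigma I$ gives
$\|N\|^2=\|M'\|^2+2q\,w^TNw-q^2\|w\|^4\le\|M'\|^2+2q\sigma\|w\|^2$. Hence
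\[
\frac{\alpha^2+\|N\|^2}{4(1-\sigma)}+\frac q2\|w\|^2
\le\frac{\alpha^2+\|M'\|^2+2q\|w\|^2}{4(1-\sigma)}\le\frac{\|M\|^2}{4(1-\sigma)} .
\]
Substituting into \eqref{step} proves \eqref{ind}.

For $y>0$ with $2ys_c<1$, take $M=2yA$, $h=yb$ and $\sigma=2ys_c$ in \eqref{ind}:
\[
\log\E e^{y(T-\tr A)}\le\frac{y^2\big(\|A\|^2+\frac12\|b\|^2\big)}{1-2ys_c}.
\]
Lemma \ref{BM} below turns this into \eqref{B}. \qed

\paragraph{Proof of Theorem \ref{upper}(iii).}
Let $\xi$ be strictly sub-Gaussian, $\tau,\beta\ge0$ and $m=t/(1+\beta)$. The
inequality $\xi^2\ge2m\xi-m^2$ and $(H_1)$ give
\begin{equation}\label{extra}
L(t,\tau+\beta)\le L(m,\tau)+\frac\beta2(1+m^2)
\le\frac{\tau^2}4+\frac\beta2+\frac{t^2}{2(1+\beta)} .
\end{equation}
It follows that for $0\le\sigma<1$,
\[
L(t,\alpha)\le\frac{\alpha^2}{4(1-\sigma)}+\frac{qt^2}2,
\qquad q=\frac1{\max\{1,\sigma+\alpha\}} .
\]
Indeed, for $\alpha\le1-\sigma$ this is weaker than $(H_1)$. For larger $\alpha$,
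use \eqref{extra} with $\tau=1-\sigma$ and $\beta=\alpha-\tau$, and note that
$\tau^2/4+\beta/2\le(\tau+\beta)^2/(4\tau)$.

Now repeat the induction with $c=0$, $h=0$ and this value of $q$. We still have
\eqref{step}, $q\le1$ and $\sigma+\alpha\le1/q$. The block inversion is not needed,
because $g=0$. Thus $F(M,0)\le\|M\|^2/(4(1-\sigma))$ whenever $M\preceq\sigma I$,
and we conclude as before. \qed

\section{Proof of Theorem \ref{moments}}

\paragraph{(i)} By Theorem \ref{crit}, $\xi$ satisfies $(H_0)$, so it is strictly
sub-Gaussian and $\E\xi^3=0$. Theorem \ref{lower} with $c=0$ forces $\E\xi^4=3$.
Expanding $\E e^{t\xi}\le e^{t^2/2}$ then gives $\E\xi^5=0$ and $\E\xi^6\le15$. By
$(H_0)$, \eqref{LG} and \eqref{taylor} with $n=6$,
\[
(15-\E\xi^6)\,(15\rho^3-45\rho^2+15\rho-1)\le120\rho^3 .
\]
For $1/\rho=5+\sqrt{10}$ this reads $(15-\E\xi^6)(40+20\sqrt{10})\le120$, that is,
$\E\xi^6\ge17-\sqrt{10}$.

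\paragraph{(ii) and (iii)} Let $P(t)=\sum_jd_j\cos jt$ be a nonnegative
trigonometric polynomial with a zero of order $2k\ge4$ at the origin. For small
$\varepsilon>0$, let $\xi$ have density
$1-\varepsilon\sum_jd_je^{j^2/2}\cos jx$ with respect to the standard Gaussian
law. Then $\E e^{t\xi}=e^{t^2/2}(1-\varepsilon P(t))$. So $\xi$ is symmetric and
strictly sub-Gaussian, its first $2k-1$ moments are Gaussian, and
$\E\xi^{2k}<\E G^{2k}$.

Put $m=t/(1+\alpha)$ and $\beta=\alpha/(1+\alpha)$. Tilting the Gaussian law by
$e^{tx-\alpha x^2/2}$ produces $N(m,1-\beta)$. Hence
\[
L(t,\alpha)=L_G(t,\alpha)+\log(1-\varepsilon P_\beta(m)),\qquad
P_\beta(m)=\sum_jd_je^{\beta j^2/2}\cos jm .
\]
We have $P_\beta=P-\frac\beta2P''+\frac{\beta^2}8P^{(4)}+O(\beta^3)$, uniformly in
$m\in\mathbb R$ and $\beta\in[0,1]$.

For (ii), take $P(t)=\sin^6t$ and put $S=\sin^2m$. Then $P''(m)=O(S^2)$ and
$P^{(4)}(m)=O(S)$. So there are absolute constants $K,K'>0$ with
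\[
P_\beta(m)\ge S^3-K(\beta S^2+\beta^2S+\beta^3)\ge-K'\beta^3,
\]
the last step by Young's inequality. The integral in \eqref{LG} is at least
$\beta^3/6$. Thus $(H_0)$ holds once $\varepsilon\le1/(6K')$, and Theorem
\ref{crit} applies.

For (iii), take $P(t)=\sin^{2k}t\,\cos^2t$ with $2k>\max\{n,3\}$, and $m=\pi/2$.
Then $P(m)=0$ and $P''(m)=2$. With $t=(1+\alpha)\pi/2$ and $\alpha\downarrow0$ we
get
\[
L(t,\alpha)=\frac{t^2}{2(1+\alpha)}+\varepsilon\alpha+O(\alpha^2).
\]
For every $C$ and all small $\alpha>0$, this violates the conclusion of Lemma
\ref{family} with $r=1$ and $\sigma=0$. These values are allowed because
$s^+(A_p)=0$ when $r=1$.

\paragraph{(iv)} For signs, $T-\tr A$ does not depend on the diagonal of $A$. Put
$\tilde A=A-(\sqrt3-1)D(A)$. Then $D(\tilde A)=\sqrt3\,D(A)$, so
$\tilde A+c_*D(\tilde A)=A$. Also
$\|\tilde A\|^2=\|A\|^2+2\|D(A)\|^2\le3\|A\|^2$. Theorem \ref{upper}(i), applied to
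$\tilde A$, shows that $C=3$ suffices.

Conversely, if $C>0$ suffices, Lemma \ref{family} with $r=1$ and $\sigma=0$ gives
$\log\cosh t\le C\alpha^2/4+t^2/(2(1+\alpha))$. Take $\alpha=t^2/C$ and compare the
terms in $t^4$. We get $-1/12\le-1/(4C)$, that is, $C\ge3$. \qed

\section{Proof of Lemma \ref{one}}

\subsection*{The bound for general laws}

Fix $(t,\alpha)$, and tilt the law of $\xi$ by $e^{tx-\alpha x^2/2}$. Let $m$ be the
mean of the tilted law and $1-u$ its second moment, so that $u+m^2\le1$. Jensen's
inequality under the tilted law gives
\begin{equation}\label{dual}
J:=tm+\frac{\alpha u}2-L(t,\alpha)\ \ge\ t'm+\frac{\alpha'u}2-L(t',\alpha')
\qquad(t'\in\mathbb R,\ \alpha'\ge0).
\end{equation}
It suffices to show that $J\ge m^2/2+u_+^2/4$, where $u_+=\max\{u,0\}$. Indeed,
then
\[
L(t,\alpha)\le(tm-m^2/2)+(\alpha u/2-u_+^2/4)\le t^2/2+\alpha^2/4 .
\]

\emph{Case $u\le0$.} Take $(t',\alpha')=(m,0)$ in \eqref{dual}.

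\emph{Case $0<u\le2m^2/3$.} We have $e^{y-y^2/6}\le1+y+y^2/3$ for all $y$, since
$\log(1+y+y^2/3)-y+y^2/6$ has derivative $y^3/(9+9y+3y^2)$. Hence
$L(m,m^2/3)\le m^2/6+\log(1+m^2/3)\le m^2/2$. Taking $(t',\alpha')=(m,m^2/3)$ gives
$J\ge m^2/2+um^2/6\ge m^2/2+u^2/4$.

\emph{Case $u>2m^2/3$.} We take $(t',\alpha')=(m,u)$, and must show that
$L(m,u)\le V:=m^2/2+u^2/4$. Put
\[
\theta=u/2,\qquad r=m^2/\theta<3,\qquad\Lambda=\theta+r/4 .
\]
Since $\theta(2+r)\le1$, we have $\Lambda\le1/(2+r)+r/4\le1$. Write
\[
Y=m\xi-\theta(\xi^2-1)=\Lambda-U^2,\qquad
U=\sqrt\theta\Big(\xi-\frac m{2\theta}\Big),\qquad R=3-Y\ge2 .
\]
The second derivative of $(3-y)e^y$ is at most $1$, so
$(3-y)e^y\le3+2y+y^2/2$. For $y<3$ this means
$e^y\le1+y+\frac32\big(\frac9{3-y}-3-y\big)$. Using $\E Y=0$ and
$R=3-\Lambda+U^2$, we get
\begin{equation}\label{pade}
\E e^Y\le1+\frac32\Big(9\,\frac{1-\E[U^2/R]}{3-\Lambda}-3\Big).
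\end{equation}
For $\ell=\ell_0+\ell_1\xi$ we have $U^2/R\ge2U\ell-R\ell^2$. Since $\E\xi^3=0$ and
$\E\xi^4\le3$,
\[
\E[U\ell]=\sqrt\theta\Big(\ell_1-\frac{m\ell_0}{2\theta}\Big),\qquad
\E[R\ell^2]\le3\ell_0^2-2m\ell_0\ell_1+(3+2\theta)\ell_1^2 .
\]
The last quadratic form is positive definite, with determinant
$\delta=9+\theta(6-r)$. Optimizing over $\ell_0,\ell_1$ gives
$\E[U^2/R]\ge(3\Lambda-m^2/2)/\delta$. Substitute this into \eqref{pade} and use
$\theta\Lambda=\theta^2+m^2/4$:
\[
\E e^Y-1\le\frac9\delta\Big(\frac{m^2}2+\frac{3\theta^2}{3-\Lambda}\Big)
\le\frac9\delta\Big(V+\frac{\theta^2\Lambda}2\Big).
\]
As $V=\theta(\Lambda+r/4)$, the right side is at most $V$ exactly when
$\Lambda(r-3/2)\le r(6-r)/4$. This is true, because for $0\le r\le3$ and
$0\le\Lambda\le1$ the left side is at most $r/2$ and the right side is at least
$3r/4$. Thus $L(m,u)\le\log(1+V)\le V$, and $(H_1)$ is proved.

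\subsection*{The optimal bound for symmetric laws}

Let $\xi$ be symmetric, and put $\gamma=1-c_*=1/\sqrt3$. We must show that
\[
L(t,\alpha)\le B(t,\alpha):=\frac{\alpha^2}4+\frac{t^2}{2(1+\gamma\alpha)} .
\]
The case $t=0$ is contained in $(H_1)$, so by symmetry we assume $t>0$.

We first check the bound for random signs. The Legendre transform of $\log\cosh$
equals $\sum_{k\ge1}v^{2k}/(2k(2k-1))$ on $[-1,1]$ and is infinite elsewhere. It is
therefore at least
\[
v^2/2+v^4/12\ \ge\ (1+\gamma\alpha)v^2/2-\alpha^2/4,
\]
where we used $(\gamma v^2-\alpha)^2\ge0$. Transforming back gives
\begin{equation}\label{signs}
\log\cosh t\le B(t,\alpha)\qquad\text{for all }\alpha\ge0 .
\end{equation}

Next recall that $\cosh t=\prod_{k\ge1}(1+a_kt^2)$, where
$a_k=4/(\pi^2(2k-1)^2)$ and $\sum_ka_k=1/2$. With $Z=\xi^2-1$ and
$\omega_k=a_kt^2/(1+a_kt^2)$, we have
\begin{equation}\label{prod}
\cosh(t\xi)=\cosh t\,\prod_{k\ge1}(1+\omega_kZ),
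\end{equation}
and all factors are positive. Put
\[
\alpha_1(t)=2\sum_{k\ge2}\omega_k,\qquad
\alpha_2(t)=2\sum_{k\ge1}\omega_k=t\tanh t,\qquad m=\frac t{1+\gamma\alpha}.
\]

\emph{Case 1: $\alpha\ge\alpha_1(t)$.} By symmetry,
$e^{L(t,\alpha)}=\E[\cosh(t\xi)e^{-\alpha Z/2}]$. Apply $1+y\le e^y$ to all factors
of \eqref{prod} but the first. Since $\E Z=0$, we get
\begin{equation}\label{a1}
L(t,\alpha_1(t))\le\log\cosh t .
\end{equation}
Applying it to all factors, and using $(H_1)$ at $t=0$, we get
\begin{equation}\label{a2}
L(t,\alpha)\le\log\cosh t+(\alpha-\alpha_2)^2/4\qquad(\alpha\ge\alpha_2).
\end{equation}
By convexity, $L(t,\alpha)\le\log\cosh t$ for $\alpha_1\le\alpha\le\alpha_2$, and
\eqref{signs} settles this range.

From $t\le\sinh t\cosh t$ we get $t^2\le\alpha_2+\alpha_2^2$, and so
$\gamma t^2\le\alpha_2(1+\gamma\alpha_2)^2$. For $\alpha\ge\alpha_2$ it follows that
\[
\frac\partial{\partial\alpha}\Big[B(t,\alpha)-\frac{(\alpha-\alpha_2)^2}4\Big]
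=\frac{\alpha_2}2-\frac{\gamma t^2}{2(1+\gamma\alpha)^2}\ge0 .
\]
The bracket is thus at least $B(t,\alpha_2)\ge\log\cosh t$, and \eqref{a2} gives
$L\le B$.

\emph{Case 2: $c_*m^2\ge1$.} By \eqref{extra} with $\tau=0$ and $\beta=\alpha$,
\[
L(t,\alpha)-\frac{t^2}{2(1+\gamma\alpha)}
\le\frac\alpha2\Big(1-c_*m^2\,\frac{1+\gamma\alpha}{1+\alpha}\Big)
\le\frac{c_*\alpha^2}{2(1+\alpha)}\le\frac{\alpha^2}4 .
\]

\emph{Case 3: $\alpha<\alpha_1(t)$ and $c_*m^2<1$.} We use two elementary
estimates, which are checked in the next subsection:
\begin{align}
(1+\gamma\alpha_1(v))\log\cosh v&\le v^2/2&&(0<v\le5/2),\label{e1}\\
1+\gamma\alpha_1(v)&<\sqrt{c_*}\,v&&(v\ge5/2).\label{e2}
\end{align}
For $a\ge0$ let $t_a=(1+\gamma a)m$, so that $t_\alpha=t$. The function
\[
\phi(a)=L(t_a,a)-\frac{t_a^2}{2(1+\gamma a)}=L(t_a,a)-\frac{(1+\gamma a)m^2}2
\]
is convex, and $\phi(0)\le0$ by strict sub-Gaussianity. Whenever $t_a\ge5/2$,
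estimate \eqref{e2} and $\sqrt{c_*}\,m<1$ give $\alpha_1(t_a)<a$. Since
$\alpha_1(t_\alpha)>\alpha$, there is by continuity some $a>\alpha$ with
$\alpha_1(t_a)=a$, and necessarily $t_a<5/2$. For this $a$, \eqref{a1} and
\eqref{e1} give $\phi(a)\le0$. By convexity $\phi(\alpha)\le0$, and so $L\le B$.
\qed

\subsection*{Verification of the two elementary estimates}

For \eqref{e1}, note that
$\gamma\alpha_1(v)\le2\gamma v^2\sum_{k\ge2}a_k=\gamma(1-8/\pi^2)v^2\le v^2/9$. It
therefore suffices to show that $\psi(w)\ge2(1+w/9)$ on $[0,25/4]$, where
\[
\psi(w)=\frac w{\log\cosh\sqrt w}
=\Big(\sum_k\int_0^{a_k}\frac{dy}{1+yw}\Big)^{-1}.
\]
This function is a multiple of a weighted harmonic mean of positive affine
functions of $w$, so it is concave. Only the endpoints need checking. We have
$\psi(0)=2$. Since $\log\cosh(5/2)<1.82$, we also have
$\psi(25/4)>3.4>2(1+25/36)$.

For \eqref{e2}, let $v\ge5/2$. Then $a_1v^2\ge25/\pi^2>5/2$, so $\omega_1>5/7$ and
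$\alpha_1(v)=v\tanh v-2\omega_1<v-10/7$. Hence
\[
1+\gamma\alpha_1(v)<0.578\,v+0.176<0.65\,v<\sqrt{c_*}\,v .
\]

\subsection*{From the Laplace transform to the tail}

\begin{lemma}[Birg\'e and Massart \cite{BM}]\label{BM}
Let $u,v\ge0$. Suppose that $\log\E e^{yW}\le u^2y^2/(1-vy)$ whenever $y>0$ and
$vy<1$. Then $\Prob[W>2u\sqrt x+vx]\le e^{-x}$ for every $x>0$.
\end{lemma}

For $u>0$ this is Markov's inequality at $y=\sqrt x/(u+v\sqrt x)$. The case $u=0$
follows by letting $u\downarrow0$.

\end{document}
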